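# On the Bayes-Optimal Error of Linear Regression with Hadamard and Fourier Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting mutual information and minimum mean squared error of Bayesian linear regression when the design consists of randomly selected, or randomly weighted, rows of a Walsh–Hadamard or Fourier matrix of size $2^n$. The limits are those predicted by the replica method for rotationally invariant designs. The information formula holds at every noise level and sampling rate, including regimes with first-order phase transitions. It covers every i.i.d. prior of finite variance, assumed circularly symmetric in the Fourier case. We first show that the replica formula is a non-asymptotic upper bound on the mutual information for every orthogonal transform. We then use the recursive structure of the two fast transforms to show that they attain it. In particular, they are asymptotically the most informative of all randomly subsampled orthogonal transforms.

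## 1 Introduction

In high-dimensional regression, dense random matrices are often too expensive to store and apply. They are commonly replaced by random rows of a Fourier or Hadamard matrix, as in compressed sensing (Candès et al., 2006). Experiments indicate that such designs behave like far more random ones (Donoho & Tanner, 2009).

For rotationally invariant designs and i.i.d. priors, Takeda et al. (2006) and Tulino et al. (2013) used the replica method to predict the mutual information and the minimum mean squared error (MMSE). Replica predictions have since been applied to fast transforms on the basis of numerical evidence (Wen & Wong, 2014; Barbier et al., 2015). A subsampled Hadamard matrix has only $O(N)$ bits of randomness, however, so it is unclear whether they describe its posterior correctly.

The rigorous results known to us have at least one of the following restrictions:

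1. They require independent entries. This applies to the proofs of the replica formula by Reeves & Pfister (2019) and Barbier et al. (2019, 2020). Barbier et al. (2018) allow products of matrices, one of which is Gaussian.
2. They require rotational invariance and a high-temperature condition (Li et al., 2024).
3. They allow Hadamard and Fourier matrices, but concern spectra (Farrell, 2011; Kunisky, 2023), iterative algorithms (Dudeja et al., 2023; Wang et al., 2024) or convex estimators (Dudeja et al., 2024). The error of an algorithm only bounds the MMSE from above, and the bound is loose when the algorithm stops at a suboptimal fixed point.

We prove the replica formula for Hadamard and Fourier designs without these restrictions. After fixing the setting in Sections 2 and 3, we make the following contributions:

- In Section 4, we show that the formula bounds the mutual information from above for every orthogonal transform in every dimension, with no error term.
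- In Section 5, we show that Hadamard and Fourier matrices attain the bound asymptotically, and we compute their limiting MMSE. To our knowledge, this is the first proof for these designs that covers general priors at all noise levels.
- In Section 6, we deduce that these designs are optimal among randomly weighted orthogonal transforms. We also show that discrete signals undergo an all-or-nothing transition at the Shannon limit when the sampling rate is small.

The closest arguments come from coding theory. Kudekar et al. (2017) and Reeves & Pfister (2024) use symmetry, and in the second case nesting, to show that Reed–Muller codes achieve capacity. In our problem the limiting error takes intermediate values, so we must also identify how a single measurement responds to additional observations. For this, we use a version of the doubling argument for Gaussian extremality (Lieb, 1990; Geng & Nair, 2014).

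Three other ingredients have precedents. Removing one row and applying Jensen's inequality gives design-independent bounds for least squares in Holzmüller (2021). Our concentration step uses the argument of Kahn et al. (1988). Our final integration step is an instance of the convex selection principle of Chen et al. (2022), which we prove directly in the form needed.

All proofs are given in the appendix.

## 2 Basic Setting and Notation

Let $\mathbb K=\mathbb R$ and $\beta=1$, or $\mathbb K=\mathbb C\cong\mathbb R^2$ and $\beta=2$. The coefficient vector $x\in\mathbb K^N$ has i.i.d. entries with law $P$. We assume throughout that $P$, viewed as a law on $\mathbb R^\beta$, has mean zero and covariance $I_\beta$. For real priors with finite nonzero variance, this is only a normalization.

Let $U\in\mathbb K^{N\times N}$ be orthogonal or unitary, and let $\nu$ be a law on $[0,\infty)$ with finite mean. We draw *precisions* $\lambda_j$ independently from $\nu$ and observe them together with

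$$y_j=\sqrt{\lambda_j}\,z_j+w_j,\qquad z:=Ux .$$

The $w_j$ are independent standard Gaussian vectors in $\mathbb R^\beta$, and $x,\lambda,w$ are independent. This is linear regression with design $\operatorname{diag}(\sqrt\lambda)\,U$. We study

$$F_U(\nu):=\frac{I(x;y\mid\lambda)}{\beta N},\qquad \mathcal E_U(\nu):=\frac{\mathbb E\|x-\mathbb E[x\mid y,\lambda]\|^2}{\beta N}.$$

**Notation.** We write $\langle\cdot\rangle$ for the expectation over a scalar $\lambda\sim\nu$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Logarithms are natural. For the scalar channel, let

$$\psi(q):=\beta^{-1}I(x_1;\sqrt q\,x_1+w_1),\qquad \operatorname{mmse}(q):=2\psi'(q).$$

The latter is the scalar MMSE per real dimension, and $0<\operatorname{mmse}(q)\le 1/(1+q)$.

## 3 Structured Designs and the Replica Prediction

We consider two sequences of transforms $U_N$ with $N=2^n$:

- **(HAD)** $\mathbb K=\mathbb R$ and $(U_N)_{jk}=N^{-1/2}(-1)^{j\cdot k}$ for $j,k\in\mathbb F_2^n$.
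- **(DFT)** $\mathbb K=\mathbb C$, $(U_N)_{jk}=N^{-1/2}e^{-2\pi \mathrm i jk/N}$ for $j,k\in\mathbb Z_N$, and $P$ is invariant under rotations of $\mathbb C$.

Keeping each row with probability $\gamma$, at signal-to-noise ratio $s$, corresponds to

$$\nu_{\gamma,s}:=(1-\gamma)\delta_0+\gamma\delta_s .$$

Under (DFT), an exponential law $\nu$ corresponds to a circulant design generated by i.i.d. complex Gaussian entries.

For $c\ge0$, define

$$q(c):=\frac{\langle\lambda/(1+c\lambda)\rangle}{\langle1/(1+c\lambda)\rangle},\qquad E(c):=\Big\langle\frac{c}{1+c\lambda}\Big\rangle=\frac{c}{1+cq(c)} .$$

The replica potential and the predicted mutual information are

$$\Phi_\nu(c):=\psi(q(c))+\frac12\Big\langle\log\frac{1+c\lambda}{1+cq(c)}\Big\rangle,\qquad F_{\rm RS}(\nu):=\min_{c\in[0,1]}\Phi_\nu(c).$$

The parameter $c$ represents the posterior variance of $z_j$ given all measurements except $y_j$. For $c>0$, differentiation gives

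$$\Phi_\nu'(c)=\tfrac12\,q'(c)\,\big(\operatorname{mmse}(q(c))-E(c)\big). \tag{1}$$

## 4 An Upper Bound

Our first result makes no assumption on the transform.

**Theorem 1 (Universal upper bound).** *For every $N\ge1$, every orthogonal or unitary $U$, and every $\nu$ with finite mean,*

$$F_U(\nu)\le F_{\rm RS}(\nu).$$

The proof removes one measurement and restores it gradually. By Jensen's inequality, the average posterior variance of the measured quantity falls at least as fast as that of a Gaussian variable. This gives a differential inequality, whose integral is the replica formula.

## 5 When is the Bound Attained?

Equality cannot hold for every transform. For $U=I$, for instance, nothing is learned about the coordinates that are not sampled. Our main result shows that the two fast transforms lose nothing in the limit.

**Theorem 2 (Main result).** *Assume (HAD) or (DFT), and let $\nu$ have finite mean. Then $F_{U_N}(\nu)$ is nondecreasing along $N=2^n$, and*

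$$\lim_{n\to\infty}F_{U_N}(\nu)=F_{\rm RS}(\nu).$$

The proof starts from the recursion behind both transforms. The outputs of $U_{2N}$ are sums and differences of the outputs of two copies of $U_N$. If each sum has the same precision as the corresponding difference, the problem splits into two independent problems of size $N$. Making the two precisions independent can only increase the information. Since the information per coordinate is bounded, this increase tends to zero.

We show that the increase controls the posterior covariance of a sum and its difference. That covariance is half the difference of the posterior variances in the two independent copies. Hence these variances concentrate. Together with the symmetries of the transforms, this makes the Jensen step in Theorem 1 asymptotically tight.

**Theorem 3 (Bayes-optimal error).** *In addition to the assumptions of Theorem 2, suppose that $P$ has a finite fourth moment and that $\nu$ is not a point mass. If $\Phi_\nu$ has a unique minimizer $c_*\in[0,1]$, then*

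$$\lim_{n\to\infty}\mathcal E_{U_N}(\nu)=E(c_*)=\operatorname{mmse}(q(c_*)).$$

*If all precisions are multiplied by $t>0$, uniqueness holds for all but countably many $t$.*

Neither theorem requires random column signs, spatial coupling or side information.

## 6 Consequences for Subsampling

For $\nu=\nu_{\gamma,s}$, the potential is

$$\Phi(c)=\psi\Big(\frac{\gamma s}{1+(1-\gamma)cs}\Big)+\frac12\Big[\log\big(1+(1-\gamma)cs\big)-(1-\gamma)\log(1+cs)\Big]. \tag{2}$$

**Corollary 4 (Optimality).** *Suppose that $\nu((0,\infty))\le\gamma$ and $\langle\lambda\rangle\le\gamma s$. Then $F_U(\nu)\le F_{\rm RS}(\nu_{\gamma,s})$ for every $N$ and $U$. Under (HAD) or (DFT), plain subsampling attains this value asymptotically.*

**Corollary 5 (All or nothing).** *Assume (HAD), and let $P$ have finite support and entropy $\mathsf H$. Let $\gamma\to0$ and $s\to\infty$ with $\frac\gamma2\log(1+s)\to\kappa\in(0,\infty)$. Then $F_{\rm RS}(\nu_{\gamma,s})\to\min\{\kappa,\mathsf H\}$. For any choice of minimizers, $E(c_*)$ tends to $1$ if $\kappa<\mathsf H$ and to $0$ if $\kappa>\mathsf H$.*

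Here $\kappa$ is the Shannon capacity of the measurements per unknown, so no design with the same number of rows and the same power has a lower recovery threshold.

Our results have some limitations. Theorem 2 gives no convergence rate and does not cover Fourier matrices of general length. Corollary 4 compares designs whose row weights are i.i.d. It does not solve the unrestricted linear design problem of Wu & Verdú (2012).

---

## A Overview

Appendix B collects facts about Gaussian channels and the potential. Appendix C proves Theorem 1. Appendix D proves Theorems 2 and 3, and Appendix E proves the corollaries.

## B Preliminaries

**Derivatives of the information.** For deterministic $\lambda\in[0,\infty)^N$, let $J(\lambda):=I(x;y)$ and $V_{jl}:=\operatorname{Cov}(z_j,z_l\mid y)\in\mathbb R^{\beta\times\beta}$. The function $J$ is continuous. Wherever the precisions being varied are positive,

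$$\partial_jJ=\tfrac12\mathbb E\operatorname{tr}V_{jj}\in[0,\beta/2],\qquad \partial_j\partial_lJ=-\tfrac12\mathbb E\|V_{jl}\|^2 \tag{3}$$

(Guo et al., 2005; Payaró & Palomar, 2009). By the Schur product theorem, $J$ is concave. It is also *submodular*: the gain from raising some precisions is nonincreasing in the other precisions.

If $\lambda_j\ge u_0>0$, then

$$z_j-\mathbb E[z_j\mid y]=-\lambda_j^{-1/2}\big(w_j-\mathbb E[w_j\mid y]\big). \tag{4}$$

Each moment of the left side is therefore bounded in terms of $u_0$ alone.

**Leave-one-out variances.** Let $m_j(u;\lambda)\in(0,1]$ be the value of $\beta^{-1}\mathbb E\operatorname{tr}V_{jj}$ when $\lambda_j$ is replaced by $u$. It is continuous in $u\ge0$ (Guo et al., 2011). By (3), for $u>0$,

$$\partial_um_j=-m_j^2-r_j,\qquad r_j(u;\lambda):=\beta^{-1}\mathbb E\|V_{jj}-m_jI_\beta\|^2 . \tag{5}$$

For i.i.d. precisions with law $\mu$, let $m(u)$ be the average of $m_j(u;\lambda)$ over $j$ and $\lambda$. Jensen's inequality gives $m'\le-m^2$, so

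$$u\mapsto 1/m(u)-u\ \text{ is nondecreasing.} \tag{6}$$

Since $U$ is an isometry and $m_j(u;\lambda)$ does not depend on $\lambda_j$, we have $\mathcal E_U(\mu)=\int m\,d\mu$.

**The potential.** The number $q(c)$ is the mean of $\lambda$ after reweighting $\nu$ by $1/(1+c\lambda)$. Thus $q'(c)$ is the covariance of $\lambda$ and $-\lambda/(1+c\lambda)$ under the reweighted law. It is negative unless $\nu$ is a point mass, in which case it vanishes.

For $c\ge1$ we have $\operatorname{mmse}(q)\le1/(1+q)\le c/(1+cq)$. By (1), $\Phi_\nu$ is nondecreasing on $[1,\infty)$, so $F_{\rm RS}(\nu)=\min_{c\ge0}\Phi_\nu(c)$. If $\nu$ is not a point mass, then (1) is negative near $0$, and every minimizer satisfies

$$c_*>0,\qquad \operatorname{mmse}(q(c_*))=E(c_*). \tag{7}$$

**Reduction to simple laws.** Call $\nu$ *simple* if it has finite support and $0<\nu(\{0\})<1$. Simple laws are dense in the Wasserstein distance $W_1$.

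By (3), $F_U$ is $\frac12$-Lipschitz in $W_1$ for every $U$. For $c\in[0,1]$, the functions $\lambda/(1+c\lambda)$, $1/(1+c\lambda)$ and $\log(1+c\lambda)$ are $1$-Lipschitz in $\lambda$. Also $\langle1/(1+c\lambda)\rangle\ge1/(1+\langle\lambda\rangle)$. Hence $F_{\rm RS}$ is $W_1$-continuous, and it suffices to prove Theorems 1 and 2 for simple laws.

## C Proofs for Section 4

*Proof of Theorem 1.* Let $\nu$ be simple with largest atom $s$. For $t,h\ge0$, let $F(t,h)$ be the value of $F_U$ at the law of $h+t\lambda$. Then $F(1,0)=F_U(\nu)$, and $F(0,h)=\psi(h)$ because $U$ is an isometry. For $h>0$, (3) gives

$$\bar e:=2\partial_hF=\langle m(h+t\lambda)\rangle,\qquad \bar a:=2\partial_tF=\langle\lambda\,m(h+t\lambda)\rangle, \tag{8}$$

where $m$ is the leave-one-out variance for the law of $h+t\lambda$.

**Step 1: The Gaussian relation.** The map $E_t(c):=\langle c/(1+tc\lambda)\rangle$ is an increasing bijection of $[0,\infty)$, since $\nu$ has an atom at zero. Define a smooth function $H$ by

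$$H(t,E_t(c)):=\Big\langle\frac{c\lambda}{1+tc\lambda}\Big\rangle .$$

Its derivative $\partial_eH$ in the second argument is the mean of $\lambda$ after reweighting by $(1+tc\lambda)^{-2}$. This mean lies in $(0,s]$ and is nonincreasing in $c$, by the same covariance calculation as for $q$. Thus $H(t,\cdot)$ is increasing and concave.

**Step 2: A differential inequality.** Choose $c$ with $E_t(c)=\bar e$. The function

$$\lambda\mapsto m(h+t\lambda)-\frac{c}{1+tc\lambda}$$

has mean zero under $\nu$. By (6), it changes sign at most once, from positive to negative. Its product with $\lambda$ therefore has nonpositive mean, which gives

$$\bar a\le H(t,\bar e). \tag{9}$$

**Step 3: Interpolation.** For $t\in[0,1]$ and $e\ge0$, put

$$K_t(e):=\int_t^1H(v,e)\,dv,\qquad \Lambda(t,e):=F\big(t,K_t'(e)\big)+\tfrac12\big(K_t(e)-eK_t'(e)\big).$$

The function $K_t$ is concave, and $0<K_t'\le s$ for $t<1$. By (9) and the concavity of $H(t,\cdot)$,

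$$2\,\partial_t\Lambda=\bar a-H(t,e)-(\bar e-e)\,\partial_eH(t,e)\le0 .$$

Hence $F_U(\nu)=\Lambda(1,e)\le\Lambda(0,e)$.

**Step 4: The endpoint.** For $e>0$ and $c=E_t^{-1}(e)$, let

$$G(t,e):=\langle\log(1+tc\lambda)\rangle+\log(e/c)+1-e/c .$$

The partial derivative of the right side in $c$ vanishes at this $c$. Thus $\partial_tG=H$ and $\partial_eG=1/e-1/c$. Since $G(0,e)=0$, we obtain $K_0=G(1,\cdot)$. At $e=E(c)$, it follows that $K_0'(e)=q(c)$ and

$$\Lambda(0,E(c))=\Phi_\nu(c). \tag{10}$$

This extends to $c=0$ by continuity. Minimizing over $c$ proves the theorem. ∎

## D Proofs for Section 5

### D.1 Tying Precisions

Suppose that one group of coordinates has common precision $u$ and a disjoint group has common precision $v$. With the remaining precisions fixed, write $J(u,v)$ for the information. Submodularity gives

$$J(u,v)+J(v,u)-J(u,u)-J(v,v)\ge0 . \tag{11}$$

If $u$ and $v$ are i.i.d., then *tying* the two groups by setting $v=u$ cannot increase the expected information.

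In D.1–D.3, fix a finitely supported law $\mu$ with smallest atom $u_0>0$ and largest atom $u_1>u_0$. Let $\tau_0$ be one third of its smallest mass, and put

$$T:=[-\tau_0,\tau_0],\qquad \mu_\tau:=\mu+\tau(\delta_{u_1}-\delta_{u_0}).$$

Constants $C$ depend only on $\mu$. When the two groups are single coordinates $j\ne l$, define

$$D_{jl}:=J(u_1,u_0)+J(u_0,u_1)-J(u_0,u_0)-J(u_1,u_1),\qquad g_{jl}:=J(u_1,u_1)-J(u_0,u_0).$$

Both are functions of the remaining precisions, with values in $[0,C]$.

Given a perfect matching of the coordinates, let $\pi_{\tau,\theta}$ be the following law of $\lambda$. Different pairs are independent. With probability $\theta$, a pair receives two independent draws from $\mu_\tau$. Otherwise it receives one common draw. Let $\bar D(\tau,\theta)$ and $\bar g(\tau,\theta)$ be the expectations of $D_{jl}$ and $g_{jl}$ under this law, averaged over the matched pairs.

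**Lemma D.1.** *Let $\Delta:=N^{-1}\int_T(\mathbb E_{\pi_{\tau,1}}J-\mathbb E_{\pi_{\tau,0}}J)\,d\tau$. For $\theta\in\{0,1\}$ and $0<\varepsilon\le\tau_0$,*

$$\int_T\bar D(\tau,\theta)\,d\tau\le C\big(\Delta/\varepsilon^2+\varepsilon\big).$$

*In particular, both integrals tend to zero whenever $\Delta\to0$.*

*Proof.* **Step 1: Averaging over $\theta$.** The derivative of $\mathbb E_{\pi_{\tau,\theta}}J$ in $\theta$ is a sum over pairs. Each term is half the expectation of the left side of (11), with $u,v$ drawn independently from $\mu_\tau$. Keeping only the event $\{u,v\}=\{u_0,u_1\}$ gives

$$\int_T\int_0^1\bar D(\tau,\theta')\,d\theta'\,d\tau\le C\Delta. \tag{12}$$

**Step 2: Stability of $D_{jl}$.** Write $D_{jl}=\alpha-\alpha'$, where

$$\alpha:=J(u_1,u_0)-J(u_0,u_0),\qquad \alpha':=J(u_1,u_1)-J(u_0,u_1).$$

By submodularity, $\alpha$, $\alpha'$, $g_{jl}-\alpha$ and $g_{jl}-\alpha'$ are all nonincreasing in the remaining precisions. Hence $\lambda\le\lambda'$ coordinatewise implies

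$$|D_{jl}(\lambda)-D_{jl}(\lambda')|\le g_{jl}(\lambda)-g_{jl}(\lambda'). \tag{13}$$

**Step 3: Stochastic domination.** For $\theta\in\{0,1\}$ and $|\theta'-\theta|\le\varepsilon^2$, we claim that

$$\pi_{\tau-\varepsilon,\theta}\preceq\pi_{\tau,\theta'}\preceq\pi_{\tau+\varepsilon,\theta}.$$

It suffices to consider one pair. Its law under $\pi_{\tau,\theta'}$ is a mixture that gives weight $1-\varepsilon^2$ to its law under $\pi_{\tau,\theta}$.

Start from the latter law and raise each precision to $u_1$ with probability $\varepsilon$, jointly if $\theta=0$ and independently if $\theta=1$. Both precisions are raised with probability at least $\varepsilon^2$, so the result dominates the mixture. The result is also the tied or independent version of $(1-\varepsilon)\mu_\tau+\varepsilon\delta_{u_1}$. Comparing distribution functions shows that this law is dominated by $\mu_{\tau+\varepsilon}$. The lower comparison is symmetric.

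**Step 4: Conclusion.** Using monotone couplings and (13), compare both $\bar D(\tau,\theta)$ and $\bar D(\tau,\theta')$ with $\bar D(\tau-\varepsilon,\theta)$. This gives

$$\bar D(\tau,\theta)\le\bar D(\tau,\theta')+2\big[\bar g(\tau-\varepsilon,\theta)-\bar g(\tau+\varepsilon,\theta)\big].$$

The bracket has integral at most $C\varepsilon$ over $T$, since $\bar g$ is bounded. Average over $\theta'$ in the interval of length $\varepsilon^2$ adjacent to $\theta$, and apply (12). ∎

### D.2 Doubling

Assume (HAD) or (DFT) from now on. Write $F_N:=F_{U_N}$, and let $J_N$ be the corresponding function $J$. We identify indices with $0,\dots,N-1$.

The outputs of $U_{2N}$ at $j$ and $j+N$ have the form

$$z_j^\pm=(z_j\pm\omega_jz_j')/\sqrt2,$$

where $z$ and $z'$ are the $U_N$-transforms of two disjoint halves of the input. Under (HAD), these are the first and second halves, and $\omega_j=1$. Under (DFT), they are the even and odd coordinates, and $\omega_j=e^{-\pi\mathrm i j/N}$.

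Standard Gaussian noise is invariant under this change of basis. Tying each $j$ to $j+N$ therefore produces two independent problems of size $N$:

$$J_{2N}(\lambda,\lambda)=2J_N(\lambda). \tag{14}$$

By (11), $F_{2N}\ge F_N$ for every law of the precisions. By Theorem 1 the sequence is bounded, so it converges.

**Lemma D.2.** *Let $j$ be uniform and $\lambda\sim\mu_\tau^{\otimes N}$. Then*

$$\int_T\mathbb E_{j,\lambda}\int_{u_0}^{u_1}r_j(u;\lambda)\,du\,d\tau\to0 .$$

*Proof.* **Step 1: Small dependence.** Apply Lemma D.1 at size $2N$ to the matching $\{j,j+N\}$. By (14) and dominated convergence,

$$\Delta=\beta\int_T(F_{2N}-F_N)(\mu_\tau)\,d\tau\to0 .$$

Taking $\theta=0$ shows that $D:=D_{j,j+N}(\lambda,\lambda)$ tends to zero in mean over $(\tau,j,\lambda)$.

**Step 2: From information to covariance.** Fix $j$, $\lambda$ and $u\in[u_0,u_1)$. Let $O$ be the observations of the tied system when both members of pair $j$ have precision $u$. Let $A^\pm:=\sqrt{u_1-u}\,z_j^\pm+w^\pm$, with fresh noise.

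The variables $A^+$ and $A^-$ are independent given the signal, and precisions of independent observations add. Hence $I(A^+;A^-\mid O)$ equals the left side of (11) at $(u,u_1)$. By (3), this is at most $D$.

Let $p$ be the conditional joint density of $(A^+,A^-)$ given $O$, after centering, and let $p'$ be the product of its marginals. By Cauchy–Schwarz and the inequality $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\,\|\,p')$,

$$\Big\|\int ab^\top(p-p')\,da\,db\Big\|^2\le2\,\mathrm{KL}(p\,\|\,p')\int\|a\|^2\|b\|^2(p+p')\,da\,db .$$

The matrix on the left is $(u_1-u)W$, where $W:=\operatorname{Cov}(z_j^+,z_j^-\mid O)$. Take square roots and expectations, and use Cauchy–Schwarz and (4). We obtain $(u_1-u)\,\mathbb E\|W\|\le C\sqrt D$.

By (4), we also have $\mathbb E\|W\|^3\le C$. Therefore

$$\mathbb E\|W\|^2\le\big(\mathbb E\|W\|\;\mathbb E\|W\|^3\big)^{1/2}\le C(u_1-u)^{-1/2}D^{1/4}.$$

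**Step 3: Two independent copies.** The posterior given $O$ factorizes over the two halves. Thus $W=(V-V')/2$, where $V$ and $V'$ are the posterior covariance matrices of $z_j$ and $\omega_jz_j'$.

These matrices are independent and identically distributed, with mean $m_j(u;\lambda)I_\beta$. Under (DFT), this uses the invariance of the prior and the noise under a global phase. Hence $\mathbb E\|W\|^2=\beta r_j(u;\lambda)/2$.

Integrating in $u$ gives $\int_{u_0}^{u_1}r_j\,du\le CD^{1/4}$. The claim follows from Step 1 and Jensen's inequality. ∎

### D.3 Removing the Dependence on the Precisions

Lemma D.2 shows that posterior variances concentrate given $j$ and $\lambda$. We next remove the dependence on these two variables. Define

$$f_j(\lambda):=J_N(\lambda)\big|_{\lambda_j=u_1}-J_N(\lambda)\big|_{\lambda_j=u_0}=\frac\beta2\int_{u_0}^{u_1}m_j(u;\lambda)\,du .$$

**Lemma D.3.** *For uniform $j$ and $\lambda\sim\mu_\tau^{\otimes N}$, the variance of $f_j(\lambda)$ tends to zero in Lebesgue measure on $T$.*

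*Proof.* **Step 1: Total influence.** Let $b_{jl}(\tau):=\mathbb ED_{jl}$ and $B_j(\tau):=\sum_{l\ne j}b_{jl}(\tau)$. The function $f_j$ is bounded and nonincreasing in each $\lambda_l$. Its oscillation in that coordinate is $D_{jl}$. Thus $B_j=-\frac{d}{d\tau}\mathbb Ef_j$, and

$$\int_TB_j\,d\tau\le C. \tag{15}$$

**Step 2: Individual influences under (HAD).** Permuting the inputs by an element of $\mathrm{GL}_n(\mathbb F_2)$ permutes the outputs by its inverse transpose. So $J_N$ is invariant under this group, which acts transitively on ordered pairs of distinct nonzero indices.

It follows that $\mathbb Ef_j$ and $\operatorname{Var}f_j$ are the same for all $j\ne0$. For such $j$, the value $b_{jl}$ is the same for all $l\notin\{0,j\}$. Also, $b_{j0}=b_{0j}$ does not depend on $j$. Applying (15) to $j$ and to $0$ gives $\int_T\max_lb_{jl}\,d\tau\le C/N$.

**Step 3: Individual influences under (DFT).** Modulating the input shifts the output and preserves the prior. Multiplying input indices by an odd number multiplies output indices by its inverse. So $J_N$ is invariant under $j\mapsto aj+a'$ for odd $a$.

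It follows that $\mathbb Ef_j$ and $\operatorname{Var}f_j$ do not depend on $j$, and that $b_{jl}$ depends only on the order $R$ of $l-j$ in $\mathbb Z_N$. There are $R/2$ elements of order $R$, so $b_{jl}\le2B_j/R$.

It remains to treat each fixed $R\ge2$. Match $j$ with $j+N/R$ whenever $\lfloor jR/N\rfloor$ is even. Each pair lies in a residue class modulo $N/R$. Tying whole classes cannot increase the expected information, and by iterating (14) it gives $R$ independent problems of size $N/R$. For this matching, therefore,

$$\Delta\le\beta\int_T(F_N-F_{N/R})(\mu_\tau)\,d\tau\to0 .$$

Lemma D.1 with $\theta=1$ gives $\int_Tb_{jl}\,d\tau\to0$ when $l-j$ has order $R$. Combining this with the bound for large $R$ and (15), we conclude that $\max_lb_{jl}\to0$ in measure.

**Step 4: Hypercontractivity.** We use the following fact (O'Donnell, 2014, Chapter 10). On a product of finite probability spaces whose atoms have mass at least $\tau_0$, a function $g$ of Efron–Stein degree at most $k$ satisfies $\|g\|_4\le C^k\|g\|_2$. By duality, the part of degree at most $k$ of any $g$ satisfies $\|g^{\le k}\|_2\le C^k\|g\|_{4/3}$.

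Let $L_l:=f_j-\mathbb E_{\lambda_l}f_j$. Then $|L_l|\le C$ and $\mathbb E|L_l|\le b_{jl}$. For every $k\ge1$,

$$\operatorname{Var}f_j\le\sum_l\|L_l^{\le k}\|_2^2+\frac1k\sum_l\|L_l\|_2^2\le B_j\Big(C^k\max_lb_{jl}^{1/2}+\frac Ck\Big).$$

Let $N\to\infty$ and then $k\to\infty$. By Steps 1–3, $\operatorname{Var}f_j\to0$ in measure. The means and variances agree for all but at most one index, which proves the lemma. ∎

**Lemma D.4.** *Let $m$ be the averaged leave-one-out variance for $\mu_\tau$. Then, in measure on $T$,*

$$\sup_{u\in[u_0,u_1]}\Big|m(u)-\frac{m(u_0)}{1+(u-u_0)m(u_0)}\Big|\to0 .$$

*Proof.* Put $c_j:=m_j(u_0;\lambda)$ and $\hat m_j(u):=c_j/(1+(u-u_0)c_j)$. By (5),

$$(\hat m_j-m_j)'=-(\hat m_j+m_j)(\hat m_j-m_j)+r_j .$$

Hence $0\le\hat m_j-m_j\le\int_{u_0}^{u_1}r_j\,du$, which tends to zero in mean by Lemma D.2. In particular,

$$f_j-\tfrac\beta2\log\big(1+(u_1-u_0)c_j\big)\to0$$

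in mean. Since $c_j\in[0,1]$, Lemma D.3 implies that $c_j$ concentrates around its average $m(u_0)$. Averaging $\hat m_j$ over $j$ and $\lambda$ proves the claim. ∎

### D.4 Mutual Information

*Proof of Theorem 2.* Monotonicity and convergence were shown in D.2. By Theorem 1 and Appendix B, it remains to prove the lower bound for a simple law $\nu$. Let $s$ be its largest atom, and let $Q:=[0,1]\times[0,s]$.

**Step 1: Equality in (9).** Put $\nu_\tau:=\nu+\tau(\delta_s-\delta_0)$. For $t,h>0$, apply Lemma D.4 to the law of $h+t\lambda$. The interval $T$ does not depend on $(t,h)$.

With $c=m(h)$, formula (8) gives $\bar e=E_t(c)+o(1)$ and $\bar a=H(t,E_t(c))+o(1)$, where all quantities refer to $\nu_\tau$. Since $H$ is $s$-Lipschitz in $e$,

$$\bar a-H(t,\bar e)\to0\quad\text{in measure on }T .$$

This difference is bounded, so it tends to zero in $L^1(T\times Q)$, and almost everywhere along a subsequence. By Fubini's theorem, for almost every $\tau$ it tends to zero at almost every $(t,h)$. It suffices to prove the lower bound for such $\nu_\tau$ and then let $\tau\to0$. We rename this law $\nu$.

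**Step 2: Supergradients of the limit.** Let $F(t,h)$ now denote the limit as $N\to\infty$. It is concave and Lipschitz, and $F(0,h)=\psi(h)$.

Gradients of pointwise convergent concave functions converge wherever the limit is differentiable. Hence $2\partial_tF=H(t,2\partial_hF)$ almost everywhere in $Q$, with $2\partial_hF\in[0,1]$.

Approach any $(t,h)\in Q$ by such points and pass to a limit of their gradients. This yields $e'\in[0,1]$ such that

$$F(t',h')\le F(t,h)+\tfrac12(t'-t)H(t,e')+\tfrac12(h'-h)e'\qquad\text{for all }(t',h')\in Q. \tag{16}$$

**Step 3: Integration.** Define $\Lambda$ as in Appendix C using this $F$, and let $M(t):=\min_{e\in[0,1]}\Lambda(t,e)$. Fix $t$, let $e$ attain the minimum, and put $h:=K_t'(e)$. Choose $e'$ as in (16).

For $0<\varepsilon\le t$, apply (16) with $t'=t-\varepsilon$ and $h'=K'_{t-\varepsilon}(e')$. Then

$$
\begin{aligned}
M(t-\varepsilon)\le\Lambda(t-\varepsilon,e')
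&\le F(t,h)+\tfrac12\big[K_{t-\varepsilon}(e')-\varepsilon H(t,e')-he'\big]\\
&\le F(t,h)+\tfrac12\big[K_t(e')-he'\big]+O(\varepsilon^2)\\
&\le M(t)+O(\varepsilon^2).
\end{aligned}
$$

The last step uses that $K_t$ is concave and $h=K_t'(e)$. The error term is uniform because $H$ is smooth on $[0,1]^2$.

Summing over a grid and letting its mesh tend to zero gives $M(0)\le M(1)=F(1,0)$. By (10), $M(0)\ge\min_{c\ge0}\Phi_\nu(c)=F_{\rm RS}(\nu)$. ∎

### D.5 Mean Squared Error

*Proof of Theorem 3.* Let $m^{(N)}$ be the averaged leave-one-out variance for $\nu$, and let $m_*(u):=c_*/(1+c_*u)$.

The fourth moments of the $z_j$ are uniformly bounded. By (3), the functions $m^{(N)}$ are therefore uniformly Lipschitz. Let $m$ be any locally uniform subsequential limit. Since $\mathcal E_{U_N}(\nu)=\langle m^{(N)}(\lambda)\rangle$, it suffices to show that $m=m_*$ $\nu$-almost everywhere.

**Step 1: Differentiating the limit.** We use two families $\nu^\tau$ with $\nu^0=\nu$, defined for $\tau$ on both sides of zero. For both, $F_N(\nu^\tau)$ is concave in $\tau$, and $\Phi_{\nu^\tau}(c)$ has a $\tau$-derivative that is jointly continuous in $(\tau,c)$.

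Since the minimizer is unique, the envelope theorem shows that $F_{\rm RS}(\nu^\tau)$ is differentiable at zero. By (7), the dependence through $q$ contributes nothing to the derivative. Theorem 2 and concavity then give

$$\frac{d}{d\tau}F_N(\nu^\tau)\Big|_{\tau=0}\to\frac12\,\frac{d}{d\tau}\int\log(1+c_*\lambda)\,d\nu^\tau(\lambda)\Big|_{\tau=0}. \tag{17}$$

**Step 2: Positive precisions.** Let $\nu^\tau$ be the law of $\lambda+\tau g(\lambda)$, where $g$ is measurable and $|g(\lambda)|\le\min\{\lambda,1\}$. Concavity in $\tau$ follows from that of $J$. By (17), $\langle g\,(m-m_*)\rangle=0$ for every such $g$. Hence $m(\lambda)=m_*(\lambda)$ for $\nu$-almost every $\lambda>0$.

**Step 3: An atom at zero.** If $\nu(\{0\})>0$, let $\nu^\tau:=(1+\tau)\nu-\tau\delta_0$. The second derivative of $F_N(\nu^\tau)$ is a sum of expected mixed second differences of $J$, so it is nonpositive. Now (17) gives

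$$\Big\langle\int_0^\lambda\big(m(u)-m_*(u)\big)\,du\Big\rangle=0 .$$

By Step 2 and (6), $m\ge m_*$ on $[0,\lambda]$ for $\nu$-almost every $\lambda>0$. The two functions therefore agree on such an interval, and $m(0)=m_*(0)$ by continuity.

**Step 4: Uniqueness.** Multiply the precisions by $t>0$. By Theorem 2, the resulting $F_{\rm RS}$ is concave in $t$, so it is differentiable outside a countable set. At a point of differentiability, (7) shows that its derivative equals $\frac12\langle c\lambda/(1+tc\lambda)\rangle$ for every minimizer $c$. This expression is strictly increasing in $c$, so the minimizer is unique. ∎

## E Proofs for Section 6

*Proof of Corollary 4.* We can write $\lambda_j=\xi_j\tilde\lambda_j$ with independent $\xi_j\sim\mathrm{Bernoulli}(\gamma)$ and $\tilde\lambda_j\ge0$, where $\mathbb E\tilde\lambda_j\le s$. Since $J$ is concave and nondecreasing, Jensen's inequality conditional on $\xi$ gives $F_U(\nu)\le F_U(\nu_{\gamma,s})$. Now apply Theorems 1 and 2. ∎

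*Proof of Corollary 5.* We have $\Phi(0)=\psi(\gamma s)\le\mathsf H$. Since $\psi(q)\le\frac12\log(1+q)$, we also have $\Phi(1)\le\frac\gamma2\log(1+s)$. Hence $\limsup F_{\rm RS}\le\min\{\kappa,\mathsf H\}$.

Pass to a subsequence along which $q(c_*)\to q_\infty\in[0,\infty]$. The second term of (2) is nonnegative by concavity of the logarithm. If $q_\infty=\infty$, it follows that $\liminf F_{\rm RS}\ge\psi(\infty)=\mathsf H$.

If $q_\infty<\infty$, then eventually $1+c_*s\ge\gamma s/(q_\infty+1)$. The second term of (2) is then at least

$$\tfrac12\log(1-\gamma)+\tfrac\gamma2\log(1+c_*s)\ge\kappa-o(1),$$

so $\liminf F_{\rm RS}\ge\kappa+\psi(q_\infty)$.

Comparing with the upper bound proves the limit of $F_{\rm RS}$. It also forces $q_\infty=\infty$ when $\kappa>\mathsf H$, and $q_\infty=0$ when $\kappa<\mathsf H$. The claim about $E(c_*)$ follows from (7). ∎
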